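# A short proof of the EPTAS for packing splittable items with $k=o(n)$ parts per bin

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit bin packing with splittable items and cardinality constraints. Here $n$ items of arbitrary positive sizes are to be distributed over a minimum number of unit bins. Items can be cut freely, but no bin may receive more than $k$ parts. Epstein, Levin and van Stee proved that the problem has an efficient polynomial time approximation scheme (EPTAS) whenever $k=o(n)$.

We give a short, self-contained proof of their theorem. The optimum is the minimum, over all partitions of the items into blocks, of a sum of explicit block costs, and merging two blocks costs at most one extra bin. These two facts reduce the scheme to linear grouping and one enumeration, with no decomposition of trees and no linear programming. The same approach also gives a short proof of their dual approximation scheme for constant $k$.

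## 1 Introduction

An input to our problem is a set $I$ of $n$ *items* and a positive integer $k$. Item $i$ has a rational size $s_i>0$, possibly larger than 1. A *packing* cuts the items into parts and assigns the parts to *bins*, so that every bin receives at most $k$ parts, of total size at most 1. The smallest number of bins in a packing is denoted by $\mathrm{OPT}(I)$.

The problem originates in the work of Chung et al. [2] on sharing memories among processors, where $k=2$. It is strongly NP-hard for every fixed $k\ge 2$ [2, 5].

We measure algorithms by their absolute approximation ratio. A *polynomial time approximation scheme* (PTAS) finds a packing into at most $(1+\varepsilon)\mathrm{OPT}(I)$ bins, in polynomial time for each fixed $\varepsilon>0$. It is *efficient* (an EPTAS) if its running time is at most $f(1/\varepsilon)$ times a fixed polynomial in the input length, for some function $f$. A *dual* PTAS uses at most $\mathrm{OPT}(I)$ bins, but enlarges them to size $1+\varepsilon$. Since sizes are written in binary, bins that are filled by a single item may be reported by stating their number, as in [3].

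Epstein and van Stee [4] gave a PTAS and a dual PTAS for constant $k$. Epstein, Levin and van Stee [3] obtained an EPTAS for every $k=o(n)$, and observed that there is no PTAS for $k=n/2$ unless P = NP. Theirs is the only proof of this theorem that we know of. It uses separate algorithms for large total size, for small $n$ and for large $k$. In the main case it cuts up large items, applies the linear grouping of Fernandez de la Vega and Lueker [6], and represents an optimal packing by a forest. It then breaks the trees at centroids, rounds a linear program over labeled trees, and converts the trees back into bins. The cases $k=2$ and $k\ge3$ use different representations. Later, Jaykrishnan and Levin [8] designed a dual EPTAS for arbitrary $k$, based on mixed integer programming.

Another line of work fills each bin from a window that moves along the sorted list of items. Shachnai and Tamir [11] used this method for class-constrained multiple knapsack; see also Golubchik et al. [7]. Our Lemma 1 is essentially the perfect placement theorem of [11] for identical bins, and for $k=2$ it is the construction behind Walker's alias method [12]. Kling et al. [9] used a moving window to obtain the asymptotic ratio $1+\frac1{k-1}$ for the present problem, a bound that reappears in Lemma 4. The treatment of blocks with more bins than items in Lemma 2 is also found in Bals et al. [1]. Dividing a packing into connected components is familiar from [2] and from bin packing with fragmentable items [10].

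**Our results** We give a simpler proof of the main theorem of [3], the existence of an EPTAS for every $k=o(n)$ (Theorem 1). Our starting point is that the sufficient condition of the moving window method is also necessary for each connected component of a packing. The problem is therefore exactly one of partitioning the items into blocks, where the cost of a block depends only on its total size and its cardinality. In this form, large components need not be broken up. We *merge* them into a single pool, at a price of at most one bin each. The pool also absorbs the blocks left over when the number of blocks of each kind is guessed only coarsely, and this removes the need for a linear program.

The complete proof is in Section 2 and relies on no outside result. Section 3 is a supplement which derives the dual PTAS for constant $k$ in the same way.

We take $1/\varepsilon$ to be an integer that is at least 2. No bin needs two parts of the same item, so we may assume $k\le n$. For $k=1$ it is optimal to pack each item on its own, so we also assume $k\ge2$. Every item has at least one part, and hence every input with $n$ items satisfies
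$$\mathrm{OPT}\ge n/k. \tag{1}$$

## 2 An efficient polynomial time approximation scheme

We first restate the problem in terms of partitions. This settles large values of $k$ at once. We then treat small values of $k$ and combine the two cases.

### 2.1 The structure of optimal packings

**Lemma 1** *Let $m\ge1$ be an integer. Any set of at most $(k-1)m+1$ items of total size at most $m$ can be packed into $m$ bins.*

**Proof** In this proof we allow items of size zero. By adding such items and enlarging one item, we may assume that there are exactly $(k-1)m+1$ items, of total size exactly $m$. We use induction on $m$. If $m=1$, all the items fit into one bin.

Let $m>1$. Sort the items by nondecreasing size, and call any $k$ consecutive items a *window*. The average size lies between $\frac1k$ and $\frac1{k-1}$. Thus the $k-1$ smallest items have total size at most 1, and the last window has total size at least 1.

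Take the first window of total size at least 1. Its first $k-1$ items have total size at most 1, because they are either the $k-1$ smallest items or contained in the preceding window. Put them into a bin, and fill this bin exactly with a part of the last item of the window. Keep the rest of that item as an item, even if its size is zero. There remain $(k-1)(m-1)+1$ items of total size $m-1$, and the induction hypothesis applies. □

Write $s(S)$ for the total size of a set $S$ of items. Define the *cost* $c(S)$ as the least integer $m$ such that
$$s(S)\le m \qquad\text{and}\qquad |S|\le (k-1)m+1. \tag{2}$$
That is, $c(S)=\max\{\lceil s(S)\rceil,\lceil\frac{|S|-1}{k-1}\rceil\}$. We consider partitions of $I$ into nonempty sets of whole items, called *blocks*. The cost of a partition is the sum of the costs of its blocks.

**Lemma 2** *The minimum cost of a partition of $I$ equals $\mathrm{OPT}(I)$. A partition of cost $C$ can be converted in polynomial time into a packing with at most $C$ bins.*

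**Proof** Take an optimal packing, and form the bipartite graph that joins each item to the bins containing a part of it. Consider a connected component with item set $S$ and $m$ bins. Clearly $s(S)\le m$. The component has at least $|S|+m-1$ edges since it is connected, and at most $km$ edges by the cardinality constraint. So (2) holds, and $c(S)\le m$. The components thus give a partition of cost at most $\mathrm{OPT}(I)$. Conversely, Lemma 1 packs each block $S$ of any partition into $m=c(S)$ bins.

It remains to check the running time. If $m\le|S|$, the procedure of Lemma 1 makes at most $n$ steps on at most $kn$ items, and it introduces no new denominators. If $m>|S|$, then $m=\lceil s(S)\rceil\le\sum_{i\in S}\lceil s_i\rceil$. We can therefore cut off $m-|S|$ parts of size 1, at most $\lceil s_i\rceil-1$ of them from item $i$, and give each its own bin. We record only the number of these bins for each item. This leaves $|S|$ items of total size at most $|S|$, which we pack into $|S|$ bins by Lemma 1. □

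From now on we work with partitions.

**Lemma 3** *Replacing $t\ge1$ blocks of a partition by their union increases its cost by at most $\lceil\frac{t-1}{k-1}\rceil$, and in particular by less than $t$.*

**Proof** Let $M$ be the total cost of these blocks. Summing (2) shows that their union has size at most $M$ and contains at most $(k-1)M+t$ items. It therefore satisfies (2) with $m=M+\lceil\frac{t-1}{k-1}\rceil$. □

### 2.2 Large values of $k$

For large $k$, a single block is good enough.

**Lemma 4** *If $1/\varepsilon<k\le\varepsilon n$, then $c(I)\le(1+2\varepsilon)\mathrm{OPT}(I)$.*

**Proof** Every block costs at least 1, so a partition of minimum cost has at most $\mathrm{OPT}(I)$ blocks. Merging all of them gives
$$c(I)\le \mathrm{OPT}(I)+\frac{\mathrm{OPT}(I)}{k-1}+1$$
by Lemma 3. Here $k-1\ge1/\varepsilon$, and $1\le\varepsilon n/k\le\varepsilon\,\mathrm{OPT}(I)$ by (1). □

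### 2.3 Modifying the input: linear grouping

We apply the standard rounding of [6] to the items of size at most $1/\varepsilon$, which we call *small*. Number them $1,2,\ldots$ by nonincreasing size, and divide them into groups of $q=\lceil\varepsilon^2n/k\rceil$ consecutive items, where the last group may be incomplete. Raise each size to the largest size in its group, and leave the items that are not small unchanged. Call the result $I'$. Its small items have at most $\lceil n/q\rceil\le k/\varepsilon^2$ distinct sizes.

**Lemma 5** $\mathrm{OPT}(I')\le(1+\varepsilon)\mathrm{OPT}(I)$.

**Proof** For $i\ge q$, the rounded size of small item $i$ is at most the original size of small item $i-q+1$. So it can take the place of that item in an optimal packing of $I$. Each of the at most $q-1$ remaining small items is packed alone into at most $1/\varepsilon$ new bins. By (1), this adds at most $(q-1)/\varepsilon\le\varepsilon n/k\le\varepsilon\,\mathrm{OPT}(I)$ bins. □

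### 2.4 The scheme and its analysis

**Patterns and guesses** A *pattern* is a nonempty multiset of at most $k/\varepsilon$ sizes of small items of $I'$. Let
$$T=\Big(\frac{k}{\varepsilon^2}+1\Big)^{k/\varepsilon}\qquad\text{and}\qquad g=\Big\lceil\frac{\varepsilon n}{kT}\Big\rceil .$$
There are at most $T$ patterns. A *guess* assigns to each pattern $P$ a number $x_P\in\{0,\ldots,n\}$ that is divisible by $g$. Since $n/g\le kT/\varepsilon$, there are at most $(kT/\varepsilon+1)^T$ guesses. This bound depends only on $k$ and $\varepsilon$.

A guess is *valid* if $I'$ has enough items of each size to form disjoint blocks, $x_P$ of them with pattern $P$ for every $P$. A valid guess defines a partition of $I'$: form these blocks, and put all other items, if there are any, into one further block, the *pool*. Items of equal size are interchangeable, so the cost of this partition depends only on the guess.

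**Lemma 6** *Some valid guess defines a partition of cost at most $(1+2\varepsilon)\mathrm{OPT}(I')$.*

**Proof** By Lemma 2, $I'$ has a partition of cost $\mathrm{OPT}(I')$. Mark every block of cost more than $1/\varepsilon$. There are at most $\varepsilon\,\mathrm{OPT}(I')$ such blocks.

By (2), every other block consists of at most $k/\varepsilon$ items, all of them small, so its sizes form a pattern. For each pattern, mark at most $g-1$ of these blocks, so that the number of unmarked blocks with this pattern is divisible by $g$. By (1), this marks at most $(g-1)T\le\varepsilon n/k\le\varepsilon\,\mathrm{OPT}(I')$ further blocks.

Merge all marked blocks into a pool. The resulting partition is defined by a valid guess. By Lemma 3, the cost has increased by at most $2\varepsilon\,\mathrm{OPT}(I')$. □

The whole algorithm is shown in Figure 1.

> 1. If $1/\varepsilon<k\le\varepsilon n$, choose the partition whose only block is $I$.
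> 2. Otherwise, construct $I'$ and try all guesses. Choose the cheapest partition defined by a valid guess, and restore the original sizes.
> 3. Convert the chosen partition into a packing by Lemma 2.

Figure 1: The approximation scheme.

**Theorem 1** *For every function $k=k(n)=o(n)$, bin packing of splittable items with at most $k$ parts per bin has an EPTAS.*

**Proof** If Step 1 applies, we use at most $(1+2\varepsilon)\mathrm{OPT}(I)$ bins by Lemma 4. In Step 2, restoring the original sizes does not increase the cost of any block. By Lemmas 5 and 6, the number of bins is then at most
$$(1+2\varepsilon)(1+\varepsilon)\mathrm{OPT}(I)\le(1+4\varepsilon)\mathrm{OPT}(I).$$

Steps 1 and 3 take polynomial time. Step 2 takes polynomial time multiplied by a function of $k$ and $\varepsilon$, so it suffices to bound $k$ in this step. Since $k=o(n)$, there is a number $n_\varepsilon$ such that $k(n)\le\varepsilon n$ for all $n\ge n_\varepsilon$. Step 2 is reached only if $k\le1/\varepsilon$ or $k>\varepsilon n$, and in the second case $k\le n<n_\varepsilon$. Hence $k\le\max\{1/\varepsilon,n_\varepsilon\}$ in Step 2, and the total running time is $f(1/\varepsilon)$ times a fixed polynomial. Running the algorithm with $\varepsilon/4$ in place of $\varepsilon$ completes the proof. □

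As in [3], the function $f$ depends on the function $k(\cdot)$ through $n_\varepsilon$. The algorithm does not need to know $n_\varepsilon$.

**Remark** Trying all guesses takes time doubly exponential in $k/\varepsilon$. This suffices for Theorem 1, but one exponential is easily removed. View a pattern as a vector that counts the items of each small size. The validity of a guess and the cost of its pool depend only on $u=\sum_P(x_P/g)P$. For a given $u$, the least total cost $D(u)$ of the other blocks satisfies $D(0)=0$ and $D(u)=\min_{P\le u}\{D(u-P)+g\,c(P)\}$. Valid guesses give at most $(kT/\varepsilon+1)^{k/\varepsilon^2}$ vectors $u$. Dynamic programming therefore performs Step 2 in time $2^{O(k^2\varepsilon^{-3}\log(k/\varepsilon))}$ times a polynomial.

## 3 A dual approximation scheme for constant $k$

A dual scheme cannot pay extra bins for merging. However, a merge is free when the blocks do not need the "$+1$" in (2), and larger bins allow us to arrange this.

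Round every size in $I$ up to a multiple of $\varepsilon/k$, and then divide it by $1+\varepsilon$. Call the result $\hat I$. If we add the increase of each item to one of its parts in an optimal packing of $I$, every bin gains at most $\varepsilon$ before the division. Hence $\mathrm{OPT}(\hat I)\le\mathrm{OPT}(I)$.

For $S\subseteq\hat I$, let $c^+(S)$ be the least integer $m$ with $s(S)\le(1+\varepsilon)m$ and $|S|\le(k-1)m+1$. By Lemma 2 and scaling, a partition of $\hat I$ yields in polynomial time a packing of $I$ into at most $\sum_S c^+(S)$ bins of size $(1+\varepsilon)^2$. Put $b=1/\varepsilon$ and $B=b(b+1)$.

**Lemma 7** *There is a partition of $\hat I$ with $\sum_S c^+(S)\le\mathrm{OPT}(I)$ in which at most one block has $c^+(S)>B$.*

**Proof** Start from a partition with $\sum_S c(S)=\mathrm{OPT}(\hat I)$. Keep the blocks with $c(S)\le B$, noting that $c^+(S)\le c(S)$. From every block $S$ with $m=c(S)>B$, we send a subset $R_S$ to a pool, together with an allowance of $m_S$ bins.

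If $|S|\le(k-1)m$, let $R_S=S$ and $m_S=m$. Otherwise $|S|=(k-1)m+1$, so the average size in $S$ is below $\frac1{k-1}$. The $(k-1)b+1$ smallest items of $S$ then have total size at most $b+1=(1+\varepsilon)b$. We make them a separate block, for which $c^+\le b$. Let $R_S$ be the rest of $S$, and let $m_S=m-b$. Since $\varepsilon m>b+1$, we have $(1+\varepsilon)(m-b)\ge m$.

In both cases,
$$s(R_S)\le(1+\varepsilon)m_S\qquad\text{and}\qquad|R_S|\le(k-1)m_S .$$
Summing these inequalities gives $c^+(\bigcup_S R_S)\le\sum_S m_S$. So the sum of $c^+$ over the new partition is at most $\mathrm{OPT}(\hat I)\le\mathrm{OPT}(I)$. □

**Theorem 2** *For every constant $k$ and every fixed $\varepsilon>0$, one can pack $I$ in polynomial time into at most $\mathrm{OPT}(I)$ bins of size $1+\varepsilon$, with at most $k$ parts per bin.*

**Proof** A block with $c^+(S)\le B$ has at most $kB$ items. Their sizes are multiples of $\frac{\varepsilon}{k(1+\varepsilon)}$ and are at most $(1+\varepsilon)B$. So only a constant number of multisets of sizes can occur in such blocks. Try all ways of assigning a multiplicity in $\{0,\ldots,n\}$ to each multiset. Whenever $\hat I$ has enough items, form the corresponding blocks and put the remaining items into a pool.

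This produces polynomially many partitions, and by Lemma 7 one of them has $\sum_S c^+(S)\le\mathrm{OPT}(I)$. It yields a packing into at most $\mathrm{OPT}(I)$ bins of size $(1+\varepsilon)^2\le1+3\varepsilon$. Finally, replace $\varepsilon$ by $\varepsilon/3$. □

## 4 Conclusions

We reproved the existence of an EPTAS for $k=o(n)$ and of a dual PTAS for constant $k$. Both schemes only choose a partition of the items, and all splitting is left to one greedy procedure at the end. Theorem 2 is weaker than the dual EPTAS of Jaykrishnan and Levin [8], which allows $k$ to be part of the input. It would be interesting to know whether partitions give an equally short proof of that result.
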